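# Rigid Decision Boundaries and Regularized Robustly Reliable Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Saless (2024) introduced *regularized* robustly reliable learners in order to certify individual predictions under data poisoning when the hypothesis class is highly flexible. They characterize the largest certifiable region, but bound its probability mass only for data on a line. For polynomial degree, a natural complexity measure in high dimension, their learner calls an optimization oracle at every test point, with no guarantee on how much it certifies.

We determine when certification by degree is possible for Gaussian data in $\mathbb R^d$. Let the target be a degree-$k$ polynomial threshold function at distance $\Delta$ from those of lower degree. For fixed $k$, most test points can be certified against $b$ poisoned examples from $\mathrm{poly}(d)\cdot(b+1)$ samples if and only if $\Delta\ge 1/\mathrm{poly}(d)$. For constant $\Delta$, we show that $\tilde O(d^{k/2}(d^k+b))$ samples suffice, which is tight in general up to logarithmic factors. We also give a polynomial-time learner with the same dependence on $b$. Its certificates are valid on every dataset, and it never retrains. These results rest on a dimension-free rigidity theorem: two normalized degree-$k$ polynomials whose signs nearly agree have nearly the same coefficients, unless a polynomial of lower degree has nearly the same sign.

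## 1 Introduction

In an instance-targeted poisoning attack, an adversary adds training examples in order to cause an error on one chosen test point. The robustly reliable learners of Balcan et al. (2022) respond with a certificate: the prediction is correct provided the target lies in a given class and at most $b$ examples are poisoned. Blum and Saless (2024) replace the class by a complexity measure. Their certificate says that any classifier with a different prediction is either too complex or makes more than $b$ training mistakes.

For this to be useful in high dimension, a reasonable amount of data must certify most test points, and the certificates must be cheap to compute. Earlier work gives grounds for pessimism. Even without poisoning, reliable learning of halfspaces can need exponentially many samples (El-Yaniv and Wiener, 2012; Hopkins et al., 2020). If every training label is positive, no point outside the convex hull of the sample can be certified.

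In that example, however, a simpler classifier, a constant, also explains the data. We show that for polynomial classifiers on Gaussian data, *a simpler explanation is the only obstruction*. Once the target is noticeably far from every classifier of lower degree, all good classifiers of its own degree agree on most points, and an efficient learner can prove that they do.

### 1.1 Main contributions

Fix the degree $k$ and let $D=\binom{d+k}{k}$. Let $\Delta$ be the least error with which a threshold function of degree below $k$ approximates the target. Constants $C$ depend only on $k$.

1. **A rigidity theorem.** If the target is $\operatorname{sign}p$, and $p,q$ are unit polynomials of degree at most $k$, then
$$\|p-q\|\le\Delta^{-C}\Pr[\operatorname{sign}p\ne\operatorname{sign}q].$$
The bound does not depend on the dimension. The polynomial $p$ need not be generic, irreducible or nonsingular (Theorem 3.1).

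2. **The sample complexity of certification.** Let $m^*$ be the least sample size for which the optimal certified region at level $k$ has expected mass at least $3/4$. For every target,
$$\frac34\cdot\frac{b+1}{\Delta+2^{-d/2}}\ \le\ m^*\ \le\ \Delta^{-C}\sqrt D\,(D\log D+b).$$
There are targets with constant $\Delta$ for which the upper bound is tight up to logarithmic factors (Theorems 3.2 and 3.3).

3. **Efficient certification without retraining.** A polynomial-time algorithm certifies most points from $\Delta^{-C}\sqrt D\,(d^{4k}+b)$ samples. It stores one polynomial and one number, and answers each test query in time $O(D)$. The Gaussian assumption affects only how much is certified, and never whether a certificate is valid (Theorem 4.1).

### 1.2 Context and Related Work

**Reliable learning.** The noiseless model is due to Rivest and Sloan (1988). The mass of the certified region is governed by the disagreement coefficient (Hanneke, 2007; El-Yaniv and Wiener, 2012; Balcan et al., 2022), and pointwise by the certificate coefficient of Blum et al. (2025). The difficulty here is to bound these quantities. Friedman (2009) bounds the disagreement coefficient of smooth, nondegenerate models as the error tends to zero, which does not give a sample size polynomial in the dimension. Balcan et al. (2022) give an efficient learner for homogeneous halfspaces over log-concave distributions, with certificates that rely on the distributional assumption.

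**Learning polynomial threshold functions with noise.** Diakonikolas et al. (2018, 2024) give efficient robust learners for Gaussian data. Chandrasekaran et al. (2026) learn these functions with abstention under distribution shift. Those guarantees concern average error, and do not certify individual predictions. Our algorithm borrows localization and soft reweighting from Awasthi et al. (2017).

**Recovering a polynomial from its sign.** The exact case of our rigidity theorem follows from the real Nullstellensatz for principal ideals (Bochnak et al., 1998, Theorem 4.5.1). We know of no earlier quantitative version for general $k$ with even polynomial dependence on $d$. The robust Chow theorem of Diakonikolas and Kane (2019) is a different statement, which recovers a threshold function from its low-degree moments. Our proof uses Gaussian great circles as in Kane (2011), and a local-to-global step in the spirit of low-degree testing (Rubinfeld and Sudan, 1996; Arora et al., 2023).

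## 2 Formal Setup

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, with the $L^2(\gamma)$ norm. Write $\Phi(x)\in\mathbb R^D$ for the vector of orthonormal Hermite polynomials of degree at most $k$. We identify a polynomial with its Hermite coefficients, so $q(x)=\langle q,\Phi(x)\rangle$.

Put $\operatorname{sign}0=1$ and $\mathcal H_k=\{\operatorname{sign}q:0\ne q\in\mathcal P_k\}$. Throughout, $k\ge1$ is fixed, and $c,C>0$ denote constants that depend only on $k$ and may change from line to line.

The target is $f^*=\operatorname{sign}p$, where $p\in\mathcal P_k$ and $\|p\|=1$. The clean sample $S$ consists of $m$ independent draws from $\gamma$, labeled by $f^*$. The learner sees some $S'\in\mathcal A_b(S)$, which means $S$ together with at most $b$ arbitrary labeled points. The adversary may know both $S$ and the test point.

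**Definition 2.1 (Certifier).** A *level-$k$ certifier* receives $S'$ and $b$, and at each test point $x$ either abstains or outputs a label $y$. Whenever it outputs $y$, every $h\in\mathcal H_k$ with at most $b$ mistakes on $S'$ must have $h(x)=y$. This is required for every dataset $S'$.

**Remark 1.** This is condition (b) in the definition of Blum and Saless, with $c_{\rm high}=k+1$. It is the condition that guarantees correctness. Their learner also reports a value $c_{\rm low}$ attained by some classifier with at most $b$ mistakes. In our model $f^*$ is such a classifier, of degree at most $k$, but we do not ask a certifier to find one.

**Definition 2.2 (Optimal region; Blum and Saless, 2024).** $\mathrm{OPTR}^4(S,b,k)$ is the set of points on which all $h\in\mathcal H_k$ with at most $b$ mistakes on $S$ agree.

Their optimal learner certifies this region for every $S'\in\mathcal A_b(S)$. When $S'=S$, no certifier can certify more.

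**Definition 2.3 (Degree gap).** The *degree gap* of $f^*$ is
$$\Delta=\inf_{h\in\mathcal H_{k-1}}\gamma(h\ne f^*).$$

Since $\Delta\le1/2$, a factor $\Delta^{-C}$ absorbs any constant.

**Example 1.** Let $p$ be the degree-$k$ Hermite polynomial in $x_1$. It changes sign $k$ times on every line parallel to the first axis. On each such line, a classifier of lower degree is wrong on all of one of the $k+1$ resulting intervals. Hence $\Delta\ge c$.

**Example 2.** Typical targets also have constant gap. For every classifier $h$,
$$c\le\mathbb E|p|\le\langle p,h\rangle+2\gamma(h\ne f^*)^{1/2}.$$
If $p$ is a uniformly random unit polynomial, Dudley's bound for VC classes gives $\mathbb E\sup_{h\in\mathcal H_{k-1}}\langle p,h\rangle\le C\sqrt{\dim\mathcal P_{k-1}/D}=O(d^{-1/2})$. So $\Delta\ge c$ with probability tending to one as $d\to\infty$.

Our guarantees are stated using the region
$$\mathrm{Mar}(\tau)=\{x:|p(x)|>\tau\|\Phi(x)\|\}.$$
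Since $\mathbb E\|\Phi\|^2=D$, standard tail and anti-concentration bounds ((F1) and (F2) in Appendix A.1) give
$$\gamma(\mathrm{Mar}(\tau))\ge1-\epsilon\quad\text{whenever}\quad\tau\le\frac{c\,\epsilon^k}{\sqrt D\,\log^{k/2}(2/\epsilon)}.\tag{1}$$
Call $p$ *$\Lambda$-regular* if $\gamma(|p|\le t)\le\Lambda t$ for all $t>0$. In that case $\epsilon^k$ in (1) can be replaced by $\epsilon/\Lambda$. The target in Example 1 is $C$-regular.

## 3 General Results

**Theorem 3.1 (Rigidity).** *If $\Delta>0$, then every unit $q\in\mathcal P_k$ satisfies*
$$\|q-p\|\le\Delta^{-C}\,\gamma(\operatorname{sign}q\ne f^*).$$

*Proof sketch.* The main step is to show that no unit $u\perp p$ is small on the decision boundary. Suppose some $u$ is. Restrict $p$ and $u$ to a random great circle and factor the restrictions. From the restriction of $p$, discard square factors and the simple roots not shared with $u$. This lowers the degree. It also preserves the sign pattern, because the discarded simple roots are not real.

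We make this operation stable by choosing a scale at which the number of distinct roots is unambiguous. Unique factorization on random three-dimensional spheres shows that different circles give consistent answers. A low-degree test then assembles these answers into one polynomial of degree below $k$ that approximates $f^*$, contradicting the definition of $\Delta$. All the algebra takes place in bounded dimension, so nothing depends on $d$. The full proof is in Appendices A.2 and A.3. ∎

**Theorem 3.2.** *Suppose $\Delta>0$ and $m\ge2$. With probability at least $1-\delta$, simultaneously for all $b$,*
$$\mathrm{OPTR}^4(S,b,k)\supseteq\mathrm{Mar}(\tau),\qquad\text{where }\ \tau=\Delta^{-C}\,\frac{b+D\log m+\log(1/\delta)}{m}.$$

*Proof.* The class $\mathcal H_k$ has VC dimension at most $D$. By the relative VC bound (Anthony and Bartlett, 1999, Chapter 5), with probability $1-\delta$ every $h\in\mathcal H_k$ has error at most twice its empirical error plus $C(D\log m+\log(1/\delta))/m$.

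Suppose $q$ is a unit polynomial and $\operatorname{sign}q$ makes at most $b$ mistakes on $S$. Theorem 3.1 then gives $\|q-p\|\le\tau$. For $x\in\mathrm{Mar}(\tau)$ we have $|q(x)-p(x)|\le\tau\|\Phi(x)\|<|p(x)|$, so $\operatorname{sign}q(x)=f^*(x)$. ∎

Together with (1), this gives the upper bound on $m^*$ in Section 1.1. The next theorem shows that both the degree gap and the factor $\sqrt D\,(D+b)$ are needed.

**Theorem 3.3.**

*(a) For every target,*
$$\mathbb E\,\gamma(\mathrm{OPTR}^4(S,b,k))\le\frac{m(\Delta+2^{-d/2})}{b+1}.$$

*(b) If $p$ is $\Lambda$-regular and $m\le c\sqrt D\,(D+b)/(\Lambda\log^{k/2}D)$, then $\mathbb E\,\gamma(\mathrm{OPTR}^4(S,b,k))\le1/2$.*

*Proof.* Part (a) adapts the convex hull argument of El-Yaniv and Wiener (2012) and Hopkins et al. (2020). Fix a nonzero $g\in\mathcal P_{k-1}$, let $e$ be the error of $\operatorname{sign}g$, and draw a test point $x\sim\gamma$.

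Call a training point $x_i$ bad if $\operatorname{sign}g$ misclassifies it or $\langle x,x_i\rangle\ge\|x\|^2$. The second event has probability at most $\mathbb E\exp(-\|x\|^2/2)=2^{-d/2}$. By Markov's inequality, more than $b$ points are bad with probability at most $m(e+2^{-d/2})/(b+1)$.

Otherwise, choose an affine function $\ell$ that is negative at $x$ and positive at every training point that is not bad. Both $\operatorname{sign}g$ and $\operatorname{sign}(g\ell)$ lie in $\mathcal H_k$ and make at most $b$ mistakes. Almost surely they disagree at $x$. Taking the infimum over $g$ proves (a). Part (b) is proved in Appendix A.4. ∎

**Remark 2.** Choosing the right complexity level is essential. If the level exceeds the degree of the target by one, then $\Delta=0$ and $\Omega(2^{d/2})$ samples are needed. If it exceeds the degree by two, the optimal region has mass zero for every $m$. Indeed, we can multiply $p$ by a quadratic that is negative only in a tiny ball around the test point.

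## 4 Robustly Reliable Learners with Efficient Algorithms

Theorem 3.2 says that all polynomials with few mistakes lie in a small ball. A certifier must prove this from the poisoned data alone. Ours does so by repeatedly halving the radius of a ball already known to contain them.

For $S'=\{(x_i,y_i)\}$ and weights $w_i\ge0$, write $w[F]=\sum_iw_iF(x_i,y_i)$ and $\|w\|^2=\sum_iw_i^2$. Let $\Phi_+$ be the Hermite vector of degree at most $4k$. Set $a=7^{2k}$ and $\tau_0=16a$. The constants $c_0,c_1,H$ below depend only on $k$.

> **Algorithm 1: Certifier for polynomial degree**
>
> 1. Find $w\ge0$ with $b\|w\|^2\le c_0$, $\ \|w[\Phi_+]\|\le2$, and $w[q^2]\ge\|q\|^2/2$ for all $q\in\mathcal P_k$. If there is none, or if $w[y\Phi]=0$, abstain everywhere. Otherwise let $v$ be the unit vector in the direction of $w[y\Phi]$.
>
> 2. For each $\kappa\in\{1,\frac12,\frac14,\dots\}$ with $\kappa\ge1/|S'|$, set $\xi=c_1\kappa^{3/2}$ and start from $(\hat p,\tau)=(0,\tau_0)$. While $\tau\ge1/|S'|$, look for $w\ge0$ satisfying:
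>
>    (i) $b\|w\|^2\le\xi^3$;
>
>    (ii) $\|w[\Phi_+]\|\le H$ and $w[\hat p^4]\le20aH\tau^4$;
>
>    (iii) $w[y\hat p]+\tau\|w[y\Phi]\|\le\xi\tau$;
>
>    (iv) $w[u^2]\ge\kappa\|u\|^2$ for all $u\in\mathcal P_k$ with $u\perp v$.
>
>    If there is none, end the run for this $\kappa$. Otherwise replace $\hat p$ by the minimizer of $w[q^2]$ subject to $\langle v,q\rangle=1$, and halve $\tau$.
>
> 3. Keep the pair $(\hat p,\tau)$ with the smallest $\tau$. At a test point $x$, output $\operatorname{sign}\hat p(x)$ if $|\hat p(x)|>\tau\|\Phi(x)\|$, and abstain otherwise.

**Theorem 4.1.** *Algorithm 1 is a level-$k$ certifier. It trains in time $\mathrm{poly}(|S'|,d^k)$ and uses $O(D)$ operations per test point. If $\Delta>0$, then with probability at least $1-\delta$ over $S$, for every $S'\in\mathcal A_b(S)$ it certifies all of*
$$\mathrm{Mar}\!\left(\Delta^{-C}\,\frac{b+d^{4k}/\delta}{m}\right).$$

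*Proof sketch.* Let $q$ be a polynomial in the current ball that makes few mistakes. By (i) and (ii), its mistakes contribute little to weighted averages, so $w[|q|]\approx w[yq]$. The latter is small by (iii). Hence $w[q^2]$ is small, and (iv) confines $q$ to a ball of half the radius.

For feasibility, we weight the clean points in a thin band around the true boundary. The two sides of the band nearly cancel, which gives (iii). The inequality behind Theorem 3.1 gives (iv). The full proof is in Appendix A.5. ∎

**Remark 3.** For constant $\Delta$ and $\epsilon$, and polynomially large $m$, the algorithm certifies mass $1-\epsilon$ against a poisoning fraction $b/m=\Omega(D^{-1/2})$. By Theorem 3.3(b), for regular targets no learner can improve this by more than a polylogarithmic factor, whatever its running time.

## 5 Discussion and Conclusion

Regularization by degree gives useful per-instance guarantees in high dimension, even though the class of all polynomials can fit any labeling. One quantity, the distance to simpler classifiers, decides whether polynomially many samples suffice. Whenever they do, the certificates can be computed in polynomial time and without retraining.

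Our bounds on the certified mass use Gaussian data, and we have not estimated how the exponent $C$ grows with $k$. The term $d^{4k}$ in Theorem 4.1 is larger than the corresponding term in Theorem 3.2. It would be interesting to close this gap, and to prove rigidity for log-concave distributions or for neural networks ordered by width.

## Appendix A: Full Proofs

### A.1 Standard tools

**(F1) Hypercontractivity** (Janson, 1997, Chapters 5 and 6). For $h\in\mathcal P_j$ and $r\ge2$, we have $\|h\|_{L^r}\le(r-1)^{j/2}\|h\|$. Consequently $\|h\|\le C_j\mathbb E|h|$ and $\gamma(|h|>t\|h\|)\le C_j\exp(-c_jt^{2/j})$.

**(F2) Anti-concentration** (Carbery and Wright, 2001). For nonzero $h\in\mathcal P_j$, we have $\gamma(|h|\le t\|h\|)\le C_jt^{1/j}$.

The constants in (F1) and (F2) do not depend on the number of variables.

**(F3) Łojasiewicz inequality** (Bochnak et al., 1998, Proposition 2.6.2 and Theorem 2.6.6). Let $F,G$ be continuous semialgebraic functions on a closed semialgebraic set, with $F=0$ wherever $G=0$. Then $|F(\omega)|\le C(1+|\omega|)^C|G(\omega)|^c$, with constants depending on $F$, $G$ and the set. We apply this only to finitely many such triples, all determined by $k$.

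**(F4) Klein–Nagata theorem** (Fossum, 1973, §11). The graded ring
$$\mathcal Q=\mathbb R[\theta_0,\dots,\theta_4]/(\theta_0^2-\theta_1^2-\dots-\theta_4^2)$$
has unique factorization.

**(F5) Bertini's theorem** (Hartshorne, 1977, III.10.9, applied to the smooth locus). On a reduced complex projective surface, two general members of a linear system without base points meet in a finite reduced scheme.

### A.2 No other polynomial is small on the boundary

For $p,u\in\mathcal P_k$ and $x,z\in\mathbb R^d$, let $\omega(x,z)=(P,U)$, where
$$P(\varphi)=p(x\cos\varphi+z\sin\varphi),\qquad U(\varphi)=u(x\cos\varphi+z\sin\varphi).$$
For independent $x,z\sim\gamma$, define
$$\beta(u)=\mathbb E\sum_{\varphi\in[0,2\pi):\,P(\varphi)=0}U(\varphi)^2\,|P'(\varphi)|^5.$$

**Theorem A.1.** *If $\Delta>0$ and $u\in\mathcal P_k$ is orthogonal to $p$, then $\beta(u)\ge\Delta^C\|u\|^2$.*

We first prove three lemmas.

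#### A.2.1 Lowering the degree on a circle

Let $\mathcal T_k$ be the space of real trigonometric polynomials of degree at most $k$, with the $L^2$ norm. The substitution $(s_1,s_2)=(\cos\frac\varphi2,\sin\frac\varphi2)$ identifies $\mathcal T_k$ with the real binary forms of degree $2k$. Roots are taken in $\mathbb{CP}^1$, and real roots correspond to zeros $\varphi\in[0,2\pi)$. For any binary form $A$, we write $A(\varphi)$ for its value under this substitution.

For $0\le r\le4k$, let $Z_r$ be the set of pairs $\omega=(P,U)\in\mathcal T_k^2$ such that $PU$ is zero or has at most $r$ distinct roots. Up to scaling, the forms with at most $r$ distinct roots make up a finite union of images of $(\mathbb{CP}^1)^r$, so they are Zariski closed. Hence $Z_r$ is the zero set of some polynomial $R_r\ge0$. We take $R_0=\|P\|^2\|U\|^2$ and $R_{4k}=0$. Put $Y_r=Z_r\setminus Z_{r-1}$.

For $\omega\notin Z_0$, factor $P=AB$ into real forms as follows. The form $A$ is squarefree, and its roots are the points that have **odd multiplicity in $P$ and multiplicity at least two in $PU$**. Define
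$$J(\omega)=A(0)B(\pi/2),\qquad J^*(\omega)=A(\pi/2)B(0).$$
These functions are semialgebraic and do not depend on the scaling of $A$. By compactness, $\|A\|\|B\|\le C\|AB\|$ for forms of bounded degree. Thus
$$|J|,\,|J^*|\le C|\omega|,\qquad JJ^*=P(0)P(\pi/2).\tag{2}$$

**Lemma A.2.** *Let $\omega=(P,U)$ and $\omega'$ lie in $Y_r$ and have norm at most $T$, where $T\ge1$.*

*(a) $R_{r-1}(\omega)\,|J(\omega)-J(\omega')|\le CT^C|\omega-\omega'|^c$.*

*(b) If $P(0)J(\omega)<0$, then $P$ has a real zero $\varphi$ with $R_{r-1}(\omega)\le CT^C|P'(\varphi)U(\varphi)|^c$.*

*Proof.* Suppose $\omega_n\to\omega$ within $Y_r$. Each of the $r$ distinct roots of $PU$ attracts at least one root of $P_nU_n$. Since $P_nU_n$ also has $r$ distinct roots, each attracts exactly one. For large $n$, that root has the same multiplicities in $P_n,U_n$ as its limit has in $P,U$. In particular, $J$ is continuous on $Y_r$.

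(a) By (2), the function $\Psi=R_{r-1}J$ extends continuously by zero to the closed set $Z_r$. Applying (F3) on $Z_r\times Z_r$ gives $|\Psi(\omega)-\Psi(\omega')|\le CT^C|\omega-\omega'|^c$. The claim follows from the identity
$$R_{r-1}(\omega)\big(J(\omega)-J(\omega')\big)=\Psi(\omega)-\Psi(\omega')+J(\omega')\big(R_{r-1}(\omega')-R_{r-1}(\omega)\big).$$

(b) We have $P(0)J=A(0)^2B(0)B(\pi/2)<0$, so $B$ has a real root $\varphi$ of odd multiplicity. Roots of $A$ have even multiplicity in $B$. Therefore $\varphi$ is not a root of $A$, and it has odd multiplicity in $P$. By the definition of $A$, it is a simple root of $PU$.

Consider the set of pairs consisting of a point of $Y_r$ and a real simple root of its product $PU$, viewing the root as a point of the unit circle. The closure of this set is semialgebraic. By the first paragraph, $(PU)'$ can vanish at the marked root in this closure only when $\omega\in Z_{r-1}$. Apply (F3), and note that $(PU)'(\varphi)=P'(\varphi)U(\varphi)$ when $P(\varphi)=0$. ∎

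#### A.2.2 Consistency between circles

Let $\mathcal W_k$ be the space of polynomials of degree at most $k$ restricted to the unit sphere $\mathbb S^3\subset\mathbb R^4$. For $\Omega\in\mathcal W_k^2$ and orthonormal $v,v'\in\mathbb R^4$, let $\Omega_{v,v'}\in\mathcal T_k^2$ be the restriction of $\Omega$ to the circle $v\cos\varphi+v'\sin\varphi$.

**Lemma A.3.** *Let $\Omega=(P,U)\in\mathcal W_k^2$, with $P,U$ linearly independent, and suppose every $\Omega_{v,v'}$ lies in $Z_r$. Then there are $A\in\mathcal W_{k-1}$ and $B\in\mathcal W_k$ such that*
$$J(\Omega_{v,v'})=A(v)B(v')\quad\text{whenever }\Omega_{v,v'}\in Y_r.$$

*Proof.* Setting $\theta_0=1$ identifies the degree-$k$ part of $\mathcal Q$ with $\mathcal W_k$. Restriction to a circle is the ring homomorphism
$$\theta_0\mapsto s_1^2+s_2^2,\qquad(\theta_1,\dots,\theta_4)\mapsto(s_1^2-s_2^2)v+2s_1s_2v'.$$
Using (F4), let $E_1,\dots,E_n$ be the distinct homogeneous prime factors of $PU$. Put $E=\prod_iE_i$ and $e=\deg E$.

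The equation $E=0$ defines a reduced surface in the complex projective quadric. The forms $\theta_1,\dots,\theta_4$ have no common zero on the quadric. By (F5), two general linear combinations of them cut the surface in a finite reduced scheme. Real coefficients are Zariski dense, so the two combinations can be taken real and linearly independent. They then define a great circle on which $E$ has $2e$ distinct roots. Hence $2e\le r$.

Now suppose $\Omega_{v,v'}\in Y_r$. On this circle $E$ is a nonzero form of degree $2e$ with $r\ge2e$ distinct roots, so it is squarefree. The restrictions of the $E_i$ are therefore squarefree and pairwise coprime.

Let $A$ be the product of those $E_i$ that have odd exponent in $P$ and exponent at least two in $PU$, and let $B=P/A$. On every circle as above, $P=AB$ restricts to the factorization that defines $J$.

Finally, suppose $\deg A=k$. Then $P$ is a scalar multiple of $A$, so each factor of $A$ has exponent one in $P$ and must divide $U$. This makes $U$ a multiple of $P$, a contradiction. So $\deg A\le k-1$. ∎

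#### A.2.3 A low-degree test

Let $N=2k+1$ and $\varphi_l=2\pi l/N$ for $0\le l<N$. For independent $x,x'\sim\gamma$, put $X_l=x\cos\varphi_l+x'\sin\varphi_l$.

**Lemma A.4.** *For every $F\in L^2(\gamma)$,*
$$\operatorname{dist}(F,\mathcal P_{k-1})^2\le C\,\mathbb E\Big|\frac1N\sum_le^{-ik\varphi_l}F(X_l)\Big|^2.$$

*Proof.* Let $F_j$ be the degree-$j$ Hermite component of $F$. Then $\mathbb EF(X_l)F(X_{l'})=\sum_j\|F_j\|^2\cos^j(\varphi_l-\varphi_{l'})$. So the expectation in the lemma equals $\sum_j\pi_j\|F_j\|^2$, where
$$\pi_j=\frac1N\sum_le^{-ik\varphi_l}\cos^j\varphi_l.$$
This is the probability that a simple random walk of $j$ steps ends at $k$ modulo $N$. For $j\ge k$ the walk can end at one of $k$ and $-(k+1)$, so $\pi_j>0$. Since $N$ is odd, $\pi_j\to1/N$. Hence $\inf_{j\ge k}\pi_j>0$. ∎

#### A.2.4 Proof of Theorem A.1

We may assume $\|u\|=1$. Let $L$ be a large constant depending only on $k$, and let $\eta>0$ be sufficiently small. Until the last step, the constants $c,C$ do not depend on $L$ or $\eta$.

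**Step 1: Choosing a scale.** Put $\rho_r=\mathbb ER_r(\omega(x,z))$. We have $\rho_0\ge c\,\mathbb E[p(x)^2u(z)^2]=c\ge\eta$ and $\rho_{4k}=0$. Let $r\ge1$ be the first index with $\rho_r<\eta^{L^r}$, and put $\alpha=\eta^{L^{r-1}}$. Then
$$\rho_{r-1}\ge\alpha,\qquad\rho_r<\alpha^L,\qquad\eta^{L^{4k}}\le\alpha\le\eta.$$

Call an event *likely* if it fails with probability at most $C\alpha^c$. Call a quantity *negligible* if it is at most $C\alpha^{cL-C}$. We choose $L$ so large that negligible quantities are smaller than the finitely many fixed powers of $\alpha$ needed below.

The following bounds on $\omega=\omega(x,z)$ are likely:
$$|\omega|\le1/\alpha,\qquad R_r(\omega)\le\alpha^{L-1},\qquad R_{r-1}(\omega)\ge\alpha^2.\tag{3}$$
The first two follow from Markov's inequality. The third follows from (F2), since $R_{r-1}(\omega(x,z))$ is a polynomial of bounded degree in $(x,z)$ with norm at least $\alpha$.

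Let $\tilde\omega(x,z)=(\tilde P,\tilde U)$ be a measurably chosen point of $Z_r$ nearest to $\omega$. Since $0\in Z_r$, we have $|\tilde\omega|\le2|\omega|$. Under (3), the distance $|\tilde\omega-\omega|$ is negligible by (F3). Moreover, any point of $Z_r$ at negligible distance from $\omega$ has $R_{r-1}\ge\alpha^2/2$, and so lies in $Y_r$.

Define $F(x,z)=J(\tilde\omega)$ if $\tilde\omega\in Y_r$, and $F(x,z)=0$ otherwise. By (2) and (F1), $\mathbb EF^4\le C$.

**Step 2: $F$ is close to a polynomial of degree below $k$ in $x$.** Let $G$ be the $d\times4$ matrix with independent Gaussian columns $x,x',z,z'$, and put $\Omega=(p\circ G,u\circ G)\in\mathcal W_k^2$.

Let $\bar R(\Omega)$ be the average of $R_r(\Omega_{v,v'})$ over orthonormal pairs $v,v'$. This is a nonnegative polynomial on $\mathcal W_k^2$. It vanishes exactly when all restrictions lie in $Z_r$. For each orthonormal pair, $Gv$ and $Gv'$ are independent standard Gaussians, so $\mathbb E\bar R(\Omega)=\rho_r$. Also $\mathbb E|\Omega|^2\le C$. By Markov's inequality and (F3), it is likely that $\Omega$ is at negligible distance from a zero $\Omega^\circ$ of $\bar R$.

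Since $p,u$ are orthonormal, the polynomial $p(x)u(z)-p(z)u(x)$ has norm $\sqrt2$. By (F2) it is likely to have absolute value at least $\alpha$. In that case the two components of $\Omega^\circ$ are linearly independent, and Lemma A.3 supplies $A$ and $B$.

Put $v_l=e_1\cos\varphi_l+e_2\sin\varphi_l$, so that $\Omega_{v_l,e_3}=\omega(X_l,z)$. It is likely that (3) holds for all $N$ pairs $(X_l,z)$. Then $\tilde\omega(X_l,z)$ and $\Omega^\circ_{v_l,e_3}$ both lie in $Y_r$, at negligible distance from each other. Lemmas A.2(a) and A.3 give
$$|F(X_l,z)-A(v_l)B(e_3)|\le\alpha\qquad\text{for all }l.$$

Because $A$ has degree at most $k-1$, we have $\sum_le^{-ik\varphi_l}A(v_l)=0$. It is therefore likely that
$$\Big|\frac1N\sum_le^{-ik\varphi_l}F(X_l,z)\Big|\le\alpha.$$
By Cauchy–Schwarz and $\mathbb EF^4\le C$, the second moment of the left side is at most $C\alpha^c$.

Let $g_z$ be the projection of $F(\cdot,z)$ onto $\mathcal P_{k-1}$. Applying Lemma A.4 for each $z$ gives, for some constant $c'\in(0,1]$,
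$$\mathbb E\big(F(x,z)-g_z(x)\big)^2\le C\alpha^{c'}.\tag{4}$$

**Step 3: Comparing signs.** Let $t=\alpha^{c'/12}$. It is likely that (3) holds, that $|p(x)|,|p(z)|\ge t$, and that $|\omega|\le1/t$. Applying (2) to $\tilde\omega$ then gives $|F(x,z)|\ge ct^3$. By (4) and Markov's inequality, it is likely that $g_z(x)$ and $F(x,z)$ have the same strict sign.

Suppose these events hold but $\operatorname{sign}g_z(x)\ne f^*(x)$. Since $\tilde P(0)$ has the sign of $p(x)$, we get $\tilde P(0)J(\tilde\omega)<0$. By Lemma A.2(b), $\tilde P$ has a real zero at which $|\tilde P'\tilde U|\ge\alpha^C$. Each of the two factors is at most $C/\alpha$, so each is at least $\alpha^{C'}$ for a constant $C'$ independent of $L$.

The distance $|\omega-\tilde\omega|$ is negligible, and the first two derivatives of all four trigonometric polynomials are at most $C/\alpha$. So $P$ has a nearby zero at which $|P'|,|U|\ge\alpha^{C'}/2$. The sum defining $\beta(u)$ is then at least $\alpha^{7C'}/128$. By Markov's inequality, this has probability at most $128\,\alpha^{-7C'}\beta(u)$.

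**Step 4: Conclusion.** Every $\operatorname{sign}g_z$ belongs to $\mathcal H_{k-1}$. Therefore
$$\Delta\le\Pr_{x,z}[\operatorname{sign}g_z(x)\ne f^*(x)]\le C\eta^c+128\,\eta^{-7C'L^{4k}}\beta(u).$$
Take $\eta$ to be a sufficiently large constant power of $\Delta$. The first term is then at most $\Delta/2$, and $\beta(u)\ge\Delta^C$ follows. ∎

### A.3 Proof of Theorem 3.1

We first transfer Theorem A.1 to a thin band around the boundary. Put $\Gamma=\|\nabla p\|^2$, a polynomial in $x$, and for $s>0$ define
$$W_s=\frac{\Gamma^3}{2s}\,\mathbf 1\{|p|\le s\}.$$

**Lemma A.5.** *For $h\in\mathcal P_{20k}$ and $u\in\mathcal P_k$:*

*(a) $|\mathbb E[W_sh]|\le C\|h\|$.*

*(b) $|\mathbb E[W_sf^*h]|\le Cs\|h\|$.*

*(c) $\mathbb E[W_su^2]\ge\beta(u)/(30\pi)-Cs\|u\|^2$.*

*Proof.* We use the integration by parts familiar from Malliavin calculus. Define
$$\mathcal Mh=h\,(\langle x,\nabla p\rangle-\nabla^2p)-\langle\nabla h,\nabla p\rangle,$$
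where $\nabla^2$ is the Laplacian. For smooth, compactly supported $\chi$,
$$\mathbb E[\chi'(p)\Gamma h]=\mathbb E[\chi(p)\mathcal Mh].$$
Also $\mathcal M(\Gamma^2h)=\Gamma h_1$, where $h_1=\Gamma\mathcal Mh-2h\langle\nabla\Gamma,\nabla p\rangle$. Hence
$$\mathbb E[\chi'(p)\Gamma^3h]=\mathbb E[\chi(p)\Gamma h_1],\qquad\mathbb E[\chi''(p)\Gamma^3h]=\mathbb E[\chi(p)\mathcal Mh_1].$$

On $\mathcal P_j$ we have $\mathbb E\|\nabla g\|^2\le j\|g\|^2$ and $\|\langle x,\nabla g\rangle-\nabla^2g\|\le j\|g\|$. With (F1), this shows that $\Gamma h_1$ and $\mathcal Mh_1$ have norm at most $C\|h\|$.

Consider the image of the signed measure $\Gamma^3h\,d\gamma$ under $p$. Its first two distributional derivatives are measures of total variation at most $C\|h\|$. An integrable function on $\mathbb R$ is bounded by its total variation. So the image measure has a density $\mu_h$ that is bounded by $C\|h\|$ and is $C\|h\|$-Lipschitz. Parts (a) and (b) follow from
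$$\mathbb E[W_sh]=\frac1{2s}\int_{-s}^s\mu_h(t)\,dt,\qquad\mathbb E[W_sf^*h]=\frac1{2s}\int_0^s\big(\mu_h(t)-\mu_h(-t)\big)\,dt.$$

For (c), it now suffices to show that $\mu_{u^2}(0)\ge\beta(u)/(30\pi)$. On a random great circle, position and velocity are independent standard Gaussians. Given the position, $P'(\varphi)^6$ therefore has expectation $15\Gamma^3$. Thus
$$\mathbb E[W_su^2]=\frac1{30\pi}\,\mathbb E\int_0^{2\pi}U^2\,(P')^6\,\frac{\mathbf 1\{|P|\le s\}}{2s}\,d\varphi.$$
As $s\to0$, each simple zero of $P$ contributes $U^2|P'|^5$ to the integral. Fatou's lemma finishes the proof. ∎

*Proof of Theorem 3.1.* Write $q=\langle q,p\rangle p+u$. Put $\sigma=\|u\|$ and $e=\gamma(\operatorname{sign}q\ne f^*)$. We first show that $\sigma\le\Delta^{-C}e$, and may assume $\sigma>0$.

By Theorem A.1, $\beta(u)/(30\pi)\ge\kappa\sigma^2$ for some $\kappa=\Delta^C$. Take $W=W_s$ with $s=c'\kappa^{3/2}\sigma$, for a small constant $c'$. On the support of $W$ we have $|q-u|\le s$. Lemma A.5 and the identity $W^2=W\Gamma^3/(2s)$ give
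$$\mathbb E[Wq^2]\ge\kappa\sigma^2/4,\qquad\mathbb E[Wq^4]\le C\sigma^4,\qquad\mathbb E[W^2q^2]\le C\sigma^2/s.$$

By Hölder's inequality,
$$\mathbb E[W|q|]\ge\frac{\mathbb E[Wq^2]^{3/2}}{\mathbb E[Wq^4]^{1/2}}\ge c\kappa^{3/2}\sigma.$$
On the other hand, $\mathbb E[Wf^*q]\le Cs$ by Lemma A.5(b). For small enough $c'$, it follows that
$$c\kappa^{3/2}\sigma\le\mathbb E[W(|q|-f^*q)]=2\,\mathbb E\big[W|q|\mathbf 1\{f^*q<0\}\big]\le C\sigma\sqrt{e/s}.$$
So $e\ge c\kappa^3s\ge\Delta^C\sigma$, as claimed.

If $\langle q,p\rangle\ge0$, then $\|q-p\|\le\sqrt2\,\sigma$ and we are done. Otherwise $\|q+p\|\le\sqrt2\,\sigma$. By (F2) and Markov's inequality,
$$1-e\le\gamma(|p|\le|p+q|)\le C\sigma^c.$$
So either $e\ge1/2$ or $\sigma\ge c$. In both cases $e\ge\Delta^C$, and the theorem follows because $\|q-p\|\le2$. ∎

### A.4 Proof of Theorem 3.3(b)

Note that $\Lambda\ge3/8$, since $\gamma(|p|\le2)\ge3/4$. Let $t=C'D^{-1/2}\log^{k/2}D$ for a large constant $C'$, and let $I=\{i:|p(x_i)|\le t\}$. Then $\mathbb E|I|\le m\Lambda t$. If the constant in the bound on $m$ is small enough, $|I|\le(D+b)/4$ with probability at least $0.9$.

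Let $I'$ consist of the first $\min(|I|,\lfloor D/2\rfloor)$ elements of $I$. On the event above, $|I\setminus I'|\le b/4$. Let $\Pi$ be the orthogonal projection onto the polynomials in $\mathcal P_k$ that vanish at every $x_i$ with $i\in I'$. Its rank is at least $D/2$.

Draw a test point $x\sim\gamma$. The polynomial $\|\Pi\Phi(x)\|^2$ has mean at least $D/2$. By (F2) and Markov's inequality, with probability at least $0.8$ we have $\|\Pi\Phi(x)\|^2\ge cD$ and $0<|p(x)|\le4$. On this event, define
$$u=\frac{2p(x)\,\Pi\Phi(x)}{\|\Pi\Phi(x)\|^2}\in\mathcal P_k,\qquad q=p-u.$$
Then $q(x)=-p(x)$ and $\|u\|\le C/\sqrt D$. For large $C'$, (F1) gives $\gamma(|u|\ge t)\le D^{-2}$.

The classifier $\operatorname{sign}q$ is correct on $I'$. Outside $I$, it errs only where $|u|\ge t$. Given $x$, $I$ and the points indexed by $I$, the remaining points are independent draws from $\gamma$ conditioned on $|p|>t$. Since $\mathbb E(m-|I|)=m\gamma(|p|>t)$, the expected number of errors outside $I$ is at most $m/D^2\le(b+1)/20$. These errors therefore exceed $b/2$ with probability at most $0.1$.

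Altogether, with probability at least $0.6$, the classifier $\operatorname{sign}q$ makes at most $b$ mistakes on $S$ and disagrees with $f^*$ at $x$. ∎

### A.5 Proof of Theorem 4.1

**Running time.** The algorithm solves $O(\log^2|S'|)$ semidefinite feasibility problems of size $\mathrm{poly}(|S'|,d^k)$. We suppress the dependence on bit precision. The feasible weights constructed below satisfy the listed constraints with slack, so an approximate solver suffices. At test time the algorithm only evaluates $\hat p(x)$ and $\|\Phi(x)\|$.

**Validity on every dataset.** Call a nonzero $q\in\mathcal P_k$ *admissible* if $y_iq(x_i)<0$ for at most $b$ indices. Every classifier in $\mathcal H_k$ with at most $b$ mistakes is the sign of an admissible polynomial.

Any $b$ points have total weight at most $(b\|w\|^2)^{1/2}$. For admissible $q$, Hölder's inequality therefore gives
$$w[|q|]\le w[yq]+2(b\|w\|^2)^{3/8}\,w[q^4]^{1/4},\qquad w[q^2]\le w[|q|]^{2/3}\,w[q^4]^{1/3}.\tag{5}$$
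For every $q\in\mathcal P_k$, (F1) gives
$$w[q^4]\le\|w[\Phi_+]\|\,\|q^4\|\le a\,\|w[\Phi_+]\|\,\|q\|^4.\tag{6}$$

Consider the weights of Step 1 and a unit polynomial $q$. We have $w[1]\le2$ and $w[q^4]\le2a$. So $w[|q|]\le2a^{1/4}$, and hence $\|w[y\Phi]\|\le2a^{1/4}$.

If $q$ is also admissible, (5) gives $w[|q|]\ge1/(4\sqrt a)$. For small $c_0$ it then gives $w[yq]\ge1/(8\sqrt a)$. Consequently
$$\langle v,q\rangle\ge\|q\|/\tau_0\quad\text{for every admissible }q.\tag{7}$$

Let $V$ be the set of admissible $q$ with $\langle v,q\rangle=1$. By (7), every admissible polynomial has a positive multiple in $V$. We claim that every run of Step 2 maintains
$$\|q-\hat p\|\le\tau\quad\text{for all }q\in V.\tag{8}$$
Initially this is (7). Suppose (8) holds and $w$ satisfies (i)–(iv), and let $q\in V$. By (ii) and (6),
$$w[q^4]\le8w[\hat p^4]+8w[(q-\hat p)^4]\le C\tau^4.$$
By (iii), $w[yq]\le\xi\tau$. Now (i) and (5) give $w[|q|]\le C\xi\tau$ and $w[q^2]\le C\xi^{2/3}\tau^2$.

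Let $\hat p'$ be the new center. It minimizes the quadratic form $w[q^2]$ on an affine hyperplane containing $V$, so $w[(q-\hat p')^2]\le w[q^2]$. By (iv),
$$\|q-\hat p'\|^2\le C\xi^{2/3}\tau^2/\kappa\le\tau^2/4,$$
provided $c_1$ is small in terms of $k$ and $H$. This proves (8).

If $|\hat p(x)|>\tau\|\Phi(x)\|$, then (8) shows that every admissible polynomial has the same strict sign at $x$ as $\hat p$. So the algorithm is a certifier.

**Size of the certified region.** Let $\tau^*=K(b+d^{4k}/\delta)/m$, where $K=\Delta^{-C}$ is sufficiently large. We show that $\mathrm{Mar}(2\tau^*)$ is certified. We may assume $\tau^*<1$, since otherwise this set is empty. All weights below are zero on poisoned points and depend only on $S$. The argument therefore covers all $S'\in\mathcal A_b(S)$ at once.

For Step 1, give each clean point weight $1/m$. Then $b\|w\|^2\le1/K$ and
$$\mathbb E\|w[\Phi_+]-\mathbb E\Phi_+\|^2\le Cd^{4k}/m\le C\delta/K.$$
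Since $\|q^2\|\le C\|q\|^2$, these weights are feasible with probability at least $1-\delta/2$.

The polynomial $p$ is admissible, so $v$ is defined and $\langle v,p\rangle\ge1/\tau_0$. Put $p^*=p/\langle v,p\rangle\in V$.

If $u\perp v$, then the component of $u$ orthogonal to $p$ has norm at least $\|u\|/\tau_0$. Adding a multiple of $p$ to $u$ does not change $\beta(u)$. By Theorem A.1, there is a power of two $\kappa\in[\Delta^C,1]$, independent of $v$, with
$$\beta(u)/(30\pi)\ge4\kappa\|u\|^2\quad\text{for all }u\perp v.\tag{9}$$
The algorithm tries this $\kappa$, because $|S'|\ge m\ge K$.

For each radius $\tau=\tau_02^{-j}\ge\tau^*$, put $s=c_2\xi\tau$ for a small constant $c_2$. Give the clean point $x_i$ weight $w_i=W_s(x_i)/m$. By Lemma A.5(a),
$$\mathbb E[W_s^2\|\Phi_+\|^2]\le Cd^{4k}/s,\qquad\mathbb EW_s^2\le C/s,\qquad\mathbb EW_s^4\le C/s^3.$$
By Chebyshev's inequality, except with probability $Cd^{4k}/(c_2^2\xi^2ms)$,
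$$\big\|w[\Phi_+]-\mathbb E[W_s\Phi_+]\big\|\le c_2\xi,\qquad\big\|w[y\Phi]-\mathbb E[W_sf^*\Phi]\big\|\le c_2\xi,\qquad\|w\|^2\le\frac C{ms}.\tag{10}$$
Over the different radii, these failure probabilities form a geometric series. Its sum is at most $\delta/2$ when $K$ is large.

Assume (10). By (8), the current center satisfies $\|\hat p-p^*\|\le\tau$. On the support of $w$ we have $|p^*|\le\tau_0s\le\tau$. We check the four constraints, taking $c_2$ small and then $K$ large.

- (i) We have $b\|w\|^2\le C/(c_2\xi K)\le\xi^3/2$.
- (ii) Lemma A.5(a) and (10) give $\|w[\Phi_+]\|\le H/2$ for a constant $H$ depending only on $k$. By (6), $w[\hat p^4]\le8w[(p^*)^4]+8w[(\hat p-p^*)^4]\le8aH\tau^4$.
- (iii) Lemma A.5(b) and (10) give $\|w[y\Phi]\|\le Cs+c_2\xi\le\xi/8$. Hence $w[y\hat p]+\tau\|w[y\Phi]\|\le\tau_0sH+\xi\tau/4\le\xi\tau/2$.
- (iv) For $u\perp v$, Lemma A.5(c), (9) and (10) give $w[u^2]\ge(4\kappa-Cs-Cc_2\xi)\|u\|^2\ge2\kappa\|u\|^2$.

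Since $\tau^*\ge1/|S'|$, this run continues until $\tau<\tau^*$. So the pair kept in Step 3 has $\tau<\tau^*$, and it satisfies (8).

Finally, let $x\in\mathrm{Mar}(2\tau^*)$. Since $|p^*(x)|\ge|p(x)|$,
$$|\hat p(x)|\ge|p(x)|-\tau\|\Phi(x)\|>\tau\|\Phi(x)\|,$$
and the algorithm certifies $x$. ∎
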